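# Sharp Generalization Bounds for Regularized Portfolio Selection with a No-Trade Band

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bazier-Matte and Delage bounded the out-of-sample error and the suboptimality of the linear policy that maximizes a regularized empirical expected utility. Their out-of-sample bound has order $\gamma^2/\sqrt n$, where $n$ is the sample size and $\gamma$ is the largest marginal utility of a loss relative to that of a small gain. Modern dimension-free learning theory gives $\gamma/\sqrt n$ for both quantities. Under the same assumptions, we reduce both to $\sqrt{\gamma/n}$ by passing the recommended positions through a no-trade band. The bounds have explicit constants, hold in any dimension, and are optimal over all policies, including in the confidence level. No rule that returns a linear policy can match this suboptimality rate. For the original estimator with $p$ features, we show that the worst-case out-of-sample error has order $\sqrt{\gamma/n}+\min\{\gamma^2/n,(\gamma\sqrt p/n)^{2/3}\}$ once $n$ exceeds $\gamma\sqrt p$ by a logarithmic factor.

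**KEYWORDS**

Portfolio optimization; Generalization bound; Loss aversion; Minimax rate; Improper learning

## 1. Introduction

Since Markowitz (1952), portfolio selection has been treated as a compromise between return and risk. When the market distribution must be estimated, risk aversion also determines how much data is needed. An investor who weighs losses heavily depends on rare adverse events, and these are the events that a sample describes least well.

Bazier-Matte and Delage (2018) gave finite-sample guarantees for a regularized version of the parametric policies of Brandt et al. (2009). These guarantees deteriorate quickly with the Lipschitz constant $\gamma$ of the normalized utility, which can be exponential in the usual coefficient of risk aversion. We determine how much of this deterioration is unavoidable. Let $1-\delta$ be the confidence level and $t:=\ln(3/\delta)$. We make four contributions.

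1. We show that soft-thresholding the positions of the regularized policy reduces the out-of-sample bound from $\gamma^2\sqrt{t/n}$ to $\sqrt{\gamma t/n}$, and that no policy does better.
2. We show that an average of such policies has suboptimality $O(\sqrt{\gamma t/n})$ in any dimension, and that this is the minimax rate.
3. We improve both guarantees for the unmodified linear policy and prove lower bounds that match when $n\ge\gamma\sqrt p\,\ln(e+n/p)$. They show that nonlinearity is necessary for the rates above.
4. We extend the dimension-free results to kernels, and show that they cannot extend to an arbitrary number of risky assets.

Several general results already improve on the original bounds, and they are the proper benchmark. The table lists what they yield in this model. Constants are omitted, and returns, features and the optimal policy are bounded by one in norm.

| | Out-of-sample error (fixed penalty) | Suboptimality (tuned) |
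|---|---|---|
| Bazier-Matte and Delage (2018) | $\gamma^2\sqrt{t/n}$ | $\sqrt\gamma\,(t/n)^{1/4}+\gamma\sqrt{t/n}$ |
| Bartlett and Mendelson (2002) | $\gamma\sqrt{t/n}$ | $\gamma\sqrt{t/n}$ |
| Sridharan et al. (2009); Nguyen-Cung and Nguyen (2026) | $\sqrt{\gamma t/n}+\gamma^2t/n$ | $\gamma\sqrt{t/n}$ |
| Sakaue (2026), with averaged iterates | – | $p^{1/4}\sqrt{\gamma/n}$ in expectation |
| **Theorems 1 and 2** | $\sqrt{\gamma t/n}$ | $\sqrt{\gamma t/n}$ |

For $\gamma=\sqrt n$ and $p=n$, none of the earlier entries tends to zero, whereas ours are $O(n^{-1/4})$ at fixed confidence.

The closest work is that of Sakaue (2026), who proves an optimal small-loss regret bound for online convex optimization. The factor $p^{1/4}$ appears there first, for a different algorithm, and it reappears in our analysis of linear policies. His learner selects a parameter vector. Ours applies a nonlinearity after seeing the features, which is what removes the dimension.

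Some of our ideas have precedents in other problems. Foster et al. (2018) showed that predicting outside the model class can bypass lower bounds in logistic regression. Azoury and Warmuth (2001) shrink regression predictions toward zero, and Cohen et al. (2020) lower prices by a safety margin to exploit an asymmetric loss. Other borrowed techniques are credited where they are used. We know of no earlier dimension-free $\sqrt\gamma$ rate for this problem, nor of the exponent $2/3$ in Section 5.

Section 2 describes the model. Sections 3 and 4 treat out-of-sample performance and suboptimality, and Section 5 studies linear policies as the dimension grows. Sections 6 and 7 cover multiple assets and kernels, and Section 8 concludes. The proofs are in the appendix.

## 2. Model and Assumptions

An investor observes side information $X\in\mathbb R^p$ and places a fraction $\pi(X)\in\mathbb R$ of her wealth in an asset with excess return $R$. The pair $(X,R)$ has an unknown distribution $F$, and her utility $u$ is concave and strictly increasing. The expected utility and the certainty equivalent of a policy are
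$$\mathrm{EU}(\pi):=\mathbb E_F[u(R\,\pi(X))],\qquad \mathrm{CE}(\pi;F):=u^{-1}(\mathrm{EU}(\pi)).$$
We identify $q\in\mathbb R^p$ with the linear policy $x\mapsto q^Tx$. The benchmark problem is
$$\underset{q\in\mathbb R^p}{\text{maximize}}\quad \mathrm{EU}(q).\tag{1}$$
Let $(x_i,r_i)_{i\le n}$ be an i.i.d. sample from $F$, with empirical distribution $\hat F$ and empirical expected utility $\widehat{\mathrm{EU}}$. The regularized policy $\hat q$ solves
$$\underset{q\in\mathbb R^p}{\text{maximize}}\quad \hat J(q):=\widehat{\mathrm{EU}}(q)-\lambda\|q\|^2,\tag{2}$$
where $\lambda>0$ and the norm is Euclidean. We keep the assumptions of Bazier-Matte and Delage.

**Assumption 1.** *$|R|\le\bar r$ almost surely.*

**Assumption 2.** *$\|X\|\le\xi$ almost surely.*

**Assumption 3.** *The utility is $\gamma$-Lipschitz, $u(0)=0$, and its right derivative at zero is one.*

**Example.** Take $u(y)=(1-e^{-ay})/a$, continued linearly below $-y_0$. Then $\gamma=e^{ay_0}$. For $a=10$ and $y_0=50\%$, we have $\gamma^2\approx22{,}000$, $\gamma\approx148$ and $\sqrt\gamma\approx12$.

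Throughout, $\delta\in(0,1)$ and
$$B:=\bar r\xi,\qquad M:=\frac{B^2}{2\lambda},\qquad t:=\ln(3/\delta).$$
The letters $c$ and $C$ denote positive universal constants that may change from line to line.

Let $u'_-$ be the left derivative of $u$. Concavity gives, for every benchmark return $y$,
$$\mathrm{EU}(\pi)\ge u(y)-\Omega\quad\Longrightarrow\quad \mathrm{CE}(\pi;F)\ge y-\Omega/u'_-(y).\tag{3}$$
Every utility guarantee below therefore yields a certainty equivalent guarantee. Lower bounds are stated in units of utility.

## 3. Out-of-sample performance bounds

Errors in the size of a position have asymmetric costs. Enlarging a position by one unit can cost $\gamma\bar r$ in utility, while moving it one unit toward zero costs at most $\bar r$. This suggests the *no-trade band*
$$T_s(y):=\operatorname{sign}(y)\max\{|y|-s,0\},$$
which ignores recommendations smaller than $s$ and reduces all others by $s$.

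**Theorem 1.** *Suppose that Assumptions 1–3 hold and $n\ge\gamma t$. Let*
$$\hat\pi(x):=T_s(\hat q^Tx),\qquad s:=\frac{2\bar r\xi^2}{\lambda}\sqrt{\frac{\gamma t}{n}}.$$
*With probability at least $1-\delta$,*
$$\mathrm{EU}(\hat\pi)\ge\widehat{\mathrm{EU}}(\hat q)-\Omega_1,\qquad \Omega_1:=\frac{7\bar r^2\xi^2}{\lambda}\sqrt{\frac{\gamma t}{n}},$$
*and consequently $\mathrm{CE}(\hat\pi;F)\ge\mathrm{CE}(\hat q;\hat F)-\Omega_1/u'_-(\mathrm{CE}(\hat q;\hat F))$.*

The benchmark is the in-sample performance of $\hat q$ itself, as in Theorem 1 of Bazier-Matte and Delage, so $\Omega_1$ includes the cost of the band. When $n<\gamma t$, holding cash satisfies the same inequality.

The proof adds $k$ fictitious observations to the sample. A band as wide as the resulting change in $\hat q$ makes the investor's risk premium on those observations no larger than if she had trained on them. Exchangeability then bounds the $k$-th moment of the ratio of the out-of-sample to the in-sample risk premium. Computing moments through additional observations is familiar from scenario optimization (Campi and Garatti 2008).

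No other treatment of $\hat q$ improves the order of $\Omega_1$.

**Proposition 1.** *Let $\delta\le e^{-30}$ and $n\ge2\gamma t$. There are $F$ and $u$ satisfying Assumptions 1–3 such that, with probability greater than $\delta$,*
$$\sup_\pi\mathrm{EU}(\pi)\le\widehat{\mathrm{EU}}(\hat q)-cM\sqrt{\gamma t/n}.$$

## 4. Suboptimality performance bounds

To compare with the best linear policy, we need one to exist.

**Assumption 4.** *Problem (1) has an optimal solution $q^\star$.*

Bazier-Matte and Delage obtain this from sublinearity of $u$ and the absence of linear arbitrage. The instances in our suboptimality lower bounds satisfy both of their conditions.

The effect of the band is easiest to see in expectation. Add one observation, let $\tilde q$ maximize $n\hat J(q)+u(r_{n+1}q^Tx_{n+1})$, and put
$$s_0:=\frac{\gamma\bar r\xi^2}{2\lambda n}.$$
By Lemma 9.1 below, $T_{s_0}(\hat q^Tx_{n+1})$ lies between $0$ and $\tilde q^Tx_{n+1}$, within $2s_0$ of the latter. Its utility is thus at most $2\bar rs_0$ lower than that of $\tilde q^Tx_{n+1}$. Exchangeability and the optimality of $\tilde q$ give
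$$\mathbb E\,u(r_{n+1}\tilde q^Tx_{n+1})\ge \mathrm{EU}(q^\star)-\lambda\|q^\star\|^2.$$
The expected suboptimality is therefore at most $\lambda\|q^\star\|^2+\gamma B^2/(\lambda n)$. The usual stability argument has $\gamma^2$ in place of $\gamma$.

To obtain this rate with high confidence, we average over expanding windows. For $i=1,\dots,n$, let
$$q_i:=\operatorname*{argmax}_q\ \sum_{j<i}u(r_jq^Tx_j)-\frac{\lambda(n+i)}2\|q\|^2,\qquad w_i:=1-\frac{\gamma\lambda\|q_i\|}{2(\gamma+1)B}.$$
The weights $w_i$ lie in $[3/4,1]$. Define
$$\bar\pi(x):=\frac1n\sum_{i=1}^n w_i\,T_{s_0}(q_i^Tx).$$
Given $\lambda$, this policy depends on neither $\delta$ nor $\|q^\star\|$.

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\delta$,*
$$\mathrm{EU}(\bar\pi)\ge\hat J(\hat q)-\frac{(\gamma+1)\bar r^2\xi^2}{\lambda n}\Big(\frac12+\ln\frac1\delta\Big).\tag{4}$$
*If Assumption 4 also holds, then with probability at least $1-\delta$,*
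$$\mathrm{EU}(\bar\pi)\ge\mathrm{EU}(q^\star)-\Omega_2,\qquad \Omega_2:=2\lambda\|q^\star\|^2+\frac{2(\gamma+1)\bar r^2\xi^2\,t}{\lambda n},$$
*and consequently $\mathrm{CE}(\bar\pi;F)\ge\mathrm{CE}(q^\star;F)-\Omega_2/u'_-(\mathrm{CE}(q^\star;F))$.*

Inequality (4) makes the optimal value of problem (2) an observable certificate, with an error of order $1/(\lambda n)$. If $\|q^\star\|\le D$, the choice $\lambda=(B/D)\sqrt{(\gamma+1)t/n}$ gives
$$\Omega_2\le4BD\sqrt{(\gamma+1)t/n}.\tag{5}$$

The proof combines the be-the-leader argument (Kalai and Vempala 2005) with an online-to-batch conversion (Cesa-Bianchi et al. 2004). Each step would ordinarily contribute $\gamma^2$. The band saves a factor $\gamma$ in the first, and the weights $w_i$ save one in the second. The resulting rate (5) is minimax.

**Proposition 2.** *Let $\gamma\ge4$, $D>0$ and $\delta\le1/8$. There is a utility satisfying Assumption 3 with the following property. For every rule that maps the sample to a policy $\pi$, some $F$ satisfying Assumptions 1, 2 and 4 with $\|q^\star\|\le D$ gives, with probability greater than $\delta$,*
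$$\mathrm{EU}(q^\star)-\mathrm{EU}(\pi)\ge cBD\min\{1,\sqrt{\gamma t/n}\}.$$

## 5. Big Data Phenomenon

Theorems 1 and 2 depend on the features only through $\xi$. Linear policies pay an additional price for the number of features, even when $\xi$ is fixed. To measure it, let
$$\kappa:=\frac{\gamma\sqrt p}{n},\qquad L:=\ln\Big(e+\frac np\Big),\qquad \Gamma(b):=\min\Big\{\frac{\gamma^2}{n},\ (b\kappa)^{2/3}+\kappa+\kappa^2L\Big\}.$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $n\ge\gamma t$. Let $\hat b:=2\lambda\|\hat q\|/B$, which is at most one. With probability at least $1-\delta$,*
$$\mathrm{EU}(\hat q)\ge\widehat{\mathrm{EU}}(\hat q)-CM\Big(\hat b\sqrt{\frac{\gamma t}n}+\frac{\gamma t}n+\Gamma(\hat b)\Big)$$
*and, if Assumption 4 holds,*
$$\mathrm{EU}(\hat q)\ge\mathrm{EU}(q^\star)-2\lambda\|q^\star\|^2-CM\Big(\frac{\gamma t}n+\Gamma(0)\Big).$$

As in Carmon et al. (2024), the proof splits the utility into a linear part and a nonnegative remainder. The main step bounds the Gaussian width of the linear part, without a logarithm, by Stein's identity.

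**Theorem 4.**

*(i) Let $p\ge2$ and $n\ge32\gamma$. There are $F$ and $u$ satisfying Assumptions 1–3 such that, with probability at least $1/64$,*
$$\widehat{\mathrm{EU}}(\hat q)-\mathrm{EU}(\hat q)\ge cM\min\{1,\ \gamma^2/n,\ \kappa^{2/3}\}.$$

*(ii) Let $\gamma\ge4$ and $D>0$. There is a utility satisfying Assumption 3 with the following property. For every rule that maps the sample to a linear policy $q$, of any norm, some $F$ satisfying Assumptions 1, 2 and 4 with $\|q^\star\|\le D$ gives, with probability at least $1/7$,*
$$\mathrm{EU}(q^\star)-\mathrm{EU}(q)\ge cBD\min\Big\{1,\sqrt{\gamma\min\{\gamma,\sqrt p\}/n}\Big\}.$$

Suppose that $\kappa L\le1$ and that the conditions of the lower bounds hold. Theorems 3 and 4 and the two propositions then identify the worst-case out-of-sample error of $\hat q$, up to constants, as
$$M\Big(\sqrt{\frac{\gamma t}{n}}+\min\Big\{\frac{\gamma^2}{n},\Big(\frac{\gamma\sqrt p}{n}\Big)^{2/3}\Big\}\Big).$$
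They also identify the minimax suboptimality of linear policies as
$$BD\sqrt{\frac{\gamma\,(t+\min\{\gamma,\sqrt p\})}{n}},\tag{6}$$
and show that $\hat q$ attains it for a suitable $\lambda$. At fixed confidence, the band thus divides the required sample size by a factor of order $\min\{\gamma,\sqrt p\}$.

Bazier-Matte and Delage argue that $\xi$ should grow like $\sqrt p$. With that scaling and fixed $D$, their suboptimality bound vanishes when $n\gg\gamma^2p^2$. Bound (5) vanishes when $n\gg\gamma p$.

## 6. Extension to multiple risky assets

In the multi-asset model, the portfolio return is $\boldsymbol R^T\boldsymbol Xq$, where $\|\boldsymbol R\|\le\bar r$ and the matrix $\boldsymbol X$ has operator norm at most $\xi$. The proof of Theorem 3 uses only that the return has the form $q^TZ$ with $\|Z\|\le B$. It therefore applies with $Z=\boldsymbol X^T\boldsymbol R$.

The rate (5) does not extend. With $p$ assets and $\boldsymbol X=\xi I$, every policy is linear, and $Z$ can have any distribution on the ball of radius $B$. Theorem 4(ii) then applies to all policies. In the range described above, (6) is thus the unrestricted minimax rate of the multi-asset problem.

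## 7. Extension to kernel approach

The proofs of Theorems 1 and 2 are valid in any separable Hilbert space. Both theorems therefore hold with the same constants when $x$ is replaced by a kernel feature map $\Phi(x)$ with $\|\Phi(X)\|\le\xi$. Assumption 4 and $\|q^\star\|$ then refer to the reproducing kernel Hilbert space. For the Gaussian kernel, one may take $\xi=1$.

## 8. Discussion

With one risky asset, the statistical price of loss aversion is $\sqrt\gamma$. A restriction to linear policies raises it to $\sqrt{\gamma\min\{\gamma,\sqrt p\}}$, and a no-trade band removes the difference.

The worst-case gain over the best earlier bounds concerns $\gamma$ and its interaction with $p$. For bounded $\gamma$, the rate $n^{-1/2}$ was already available and cannot be improved. Two questions remain open. We do not know whether the logarithm in $\Gamma$ is necessary; it affects the order of the bound only when $n<\gamma\sqrt p\,L$. We also do not know whether thresholding $\hat q$ alone, which attains the optimal suboptimality in expectation, attains it with high confidence.

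## 9. Appendix

### 9.1. Preliminaries

Write $Z:=RX$ and $z_i:=r_ix_i$, and let $P$ and $P_n$ denote expectation under $F$ and $\hat F$. Let $q_\lambda$ maximize $J(q):=\mathrm{EU}(q)-\lambda\|q\|^2$. The slopes of $u$ lie in $[0,1]$ on the positive axis and in $[1,\gamma]$ on the negative axis. In particular, $u(y)\le y$.

Replacing $R,X,q,u$ by $R/\bar r,\ X/\xi,\ 2\lambda q/B,\ u(M\,\cdot)/M$ preserves Assumption 3. It divides utilities by $M$ and positions by $M/\bar r$, and it results in $\bar r=\xi=M=1$ and $\lambda=1/2$. We call these *normalized units*.

**Lemma 9.1.**

*(a) For any distribution of $Z$ with $\|Z\|\le B$ and any $\mu>0$, the maximizer $q$ of $\mathbb E u(q^TZ)-\mu\|q\|^2$ satisfies $\mathbb E u(q^TZ)\ge0$ and $\|q\|\le B/(2\mu)$. Under Assumption 4, $\|q_\lambda\|\le\|q^\star\|$.*

*(b) For $x>0$ and either choice of sign, with probability at least $1-e^{-x}$,*
$$\pm\big(\widehat{\mathrm{EU}}(q_\lambda)-\mathrm{EU}(q_\lambda)\big)\le B\|q_\lambda\|\Big(\sqrt{\frac{2\gamma x}n}+\frac{(\gamma+1)x}{3n}\Big).$$

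*(c) If $s\ge0$ and $|y-y'|\le\sigma$, then $T_{s+\sigma}(y)$ lies between $0$ and $T_s(y')$.*

*(d) If $\tilde q$ maximizes $n\hat J(q)+\sum_{i=n+1}^{n+k}u(q^Tz_i)$, where $\|z_i\|\le B$, then $\|\tilde q-\hat q\|\le k\gamma B/(2\lambda n)$.*

*Proof.* (a) Comparing with the point $0$ and using strong concavity gives $2\mu\|q\|^2\le\mathbb E u(q^TZ)\le B\|q\|$. The last claim follows from $J(q_\lambda)\ge J(q^\star)$ and $\mathrm{EU}(q_\lambda)\le\mathrm{EU}(q^\star)$.

(b) Let $b=B\|q_\lambda\|$ and $U=u(q_\lambda^TZ)\in[-\gamma b,b]$. Since $(U-b)(U+\gamma b)\le0$ and $\mathbb EU\ge0$, we have $\mathbb EU^2\le\gamma b^2$. Apply Bernstein's inequality.

(c) If $T_{s+\sigma}(y)>0$, it equals $y-s-\sigma\le y'-s=T_s(y')$. The negative case is symmetric.

(d) Adding the strong concavity inequalities at the two maximizers gives $2\lambda n\|\tilde q-\hat q\|^2\le k\gamma B\|\tilde q-\hat q\|$. ∎

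### 9.2. Proof of Theorem 1

We use normalized units. Let $\alpha:=\gamma t/n\le1$, $\sigma:=2\sqrt\alpha$ and $k:=\lceil t/\sqrt\alpha\rceil$. Then
$$s=2\sigma,\qquad k\gamma/n\le\sigma,\qquad t/k\le\sqrt\alpha.$$

The risk premium $\ell(y):=y-u(y)$ is convex, with $0\le\ell(y)\le\gamma|y|$. Hence it does not increase when $y$ moves toward zero. Set
$$\phi_v(q;x,r):=\ell(rT_v(q^Tx)),\qquad \hat\ell:=P_n\phi_0(\hat q)=\hat q^TP_nZ-\widehat{\mathrm{EU}}(\hat q).$$
Lemma 9.1(a) gives $\|\hat q\|\le1$ and $\hat\ell\le1$.

Draw $k$ further independent observations and define $\tilde q$ as in Lemma 9.1(d), so that $\|\tilde q-\hat q\|\le\sigma$. Two applications of Lemma 9.1(c) give, pointwise,
$$\phi_{2\sigma}(\hat q)\le\phi_\sigma(\tilde q)\le\phi_0(\hat q)\le\gamma.\tag{7}$$
Let $c_i:=\phi_\sigma(\tilde q;x_i,r_i)$ for $i\le n+k$, and let $\bar c$ be their average. By (7), $\bar c\le\hat\ell+k\gamma/n\le\hat\ell+\sigma$.

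Since $\tilde q$ is symmetric in all $n+k$ observations, the $c_i$ are exchangeable. With the convention $0/0=0$,
$$\begin{aligned}
\mathbb E\Big(\frac{P\phi_{2\sigma}(\hat q)}{\hat\ell+\sigma}\Big)^k
&=\mathbb E\prod_{i=n+1}^{n+k}\frac{\phi_{2\sigma}(\hat q;x_i,r_i)}{\hat\ell+\sigma}
\le\mathbb E\prod_{i=n+1}^{n+k}\frac{c_i}{\bar c}\\
&=\mathbb E\,\binom{n+k}{k}^{-1}\sum_{|I|=k}\ \prod_{i\in I}\frac{c_i}{\bar c}\ \le\ 1.
\end{aligned}$$
The last step is Maclaurin's inequality for nonnegative numbers. By Markov's inequality, with probability at least $1-e^{-t}$,
$$P\phi_{2\sigma}(\hat q)\le e^{t/k}(\hat\ell+\sigma)\le\hat\ell+(e-1)\sqrt\alpha+2e\sqrt\alpha.$$

Next, $\mathbb E\|P_nZ-PZ\|\le n^{-1/2}$. McDiarmid's inequality thus gives, with probability at least $1-e^{-t}$,
$$\|P_nZ-PZ\|\le(1+\sqrt{2t})/\sqrt n\le(1+\sqrt2)\sqrt\alpha.$$
On the intersection of the two events,
$$\mathrm{EU}(\hat\pi)\ge\hat q^TPZ-2\sigma-P\phi_{2\sigma}(\hat q)\ge\widehat{\mathrm{EU}}(\hat q)-(4+\sqrt2+3e)\sqrt\alpha.$$
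The constant is less than $14$, and $14M\sqrt\alpha=\Omega_1$. The certainty equivalent bound follows from (3). ∎

### 9.3. Proof of Theorem 2

We use the original units and begin with two scalar inequalities.

**Lemma 9.2.** *Let $\tau>0$ and $s=\gamma\bar r\tau/2$. For all $y,d\in\mathbb R$ and $|r|\le\bar r$,*
$$u(r(y+d))-\frac{d^2}{2\tau}\le u(rT_s(y))+\frac{(\gamma+1)\tau\bar r^2}{2}.$$

*Proof.* Suppose that $rT_s(y)\ge0$. Since $u$ is increasing, with slope at most one on the positive axis,
$$u(r(y+d))-u(rT_s(y))\le\bar r(s+|d|)\le\frac{(\gamma+1)\tau\bar r^2}2+\frac{d^2}{2\tau}.$$
Suppose instead that $rT_s(y)<0$. Then $ry=rT_s(y)-|r|s$, so the same difference is at most $\gamma\bar r(|d|-s)_+$. This is at most $d^2/(2\tau)$, because $\gamma\bar r|d|-d^2/(2\tau)\le\tau\gamma^2\bar r^2/2=\gamma\bar rs$. ∎

**Lemma 9.3.** *Let $0\le a\le2/\gamma$ and $w=1-\gamma a/2$. For all $y\in[-\gamma a,a]$,*
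$$\exp\big(y-(\gamma+1)a^2/2\big)\le1+wy.$$

*Proof.* By convexity, it suffices to check the endpoints. At the left endpoint, $e^{-\gamma a}\le1-\gamma a+\gamma^2a^2/2=1-w\gamma a$. At the right endpoint, $\ln(1+wa)\ge wa-a^2/2=a-(\gamma+1)a^2/2$. ∎

Let $\pi_i(x):=T_{s_0}(q_i^Tx)$ and $U_i:=u(r_i\pi_i(x_i))$. We have $q_1=0$, and Lemma 9.1(a) gives $\|q_i\|\le B/(2\lambda)$ for $i\ge2$. Hence $w_i\in[3/4,1]$.

*Step 1: realized utility.* Define
$$V_i:=\max_q\ \sum_{j\le i}u(q^Tz_j)-\frac{\lambda(n+i)}2\|q\|^2,$$
so that $V_0=0$ and $V_n=n\hat J(\hat q)$. The objective defining $q_i$ is $\lambda n$-strongly concave, and its value at $q_i$ is at most $V_{i-1}-\frac\lambda2\|q_i\|^2$. Therefore
$$V_i\le V_{i-1}-\frac\lambda2\|q_i\|^2+\max_q\Big\{u(r_iq^Tx_i)-\frac{\lambda n}2\|q-q_i\|^2\Big\}.$$
Apply Lemma 9.2 with $y=q_i^Tx_i$, $d=(q-q_i)^Tx_i$ and $\tau=\xi^2/(\lambda n)$, for which $s=s_0$. The last maximum is then at most $U_i+(\gamma+1)B^2/(2\lambda n)$. Summing over $i$ gives
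$$\sum_{i=1}^n\Big(U_i-\frac\lambda2\|q_i\|^2\Big)\ge n\hat J(\hat q)-\frac{(\gamma+1)B^2}{2\lambda}.\tag{8}$$

*Step 2: expected utility.* Let $\theta:=\lambda/((\gamma+1)B^2)$ and $a_i:=\theta B\|q_i\|$. Then
$$\theta U_i\in[-\gamma a_i,a_i],\qquad w_i=1-\frac{\gamma a_i}2,\qquad \frac{(\gamma+1)a_i^2}2=\frac{\theta\lambda}2\|q_i\|^2.$$
The vector $q_i$ is determined by the first $i-1$ observations. Conditioning on them and applying Lemma 9.3,
$$\mathbb E_{i-1}\exp\Big(\theta U_i-\frac{\theta\lambda}2\|q_i\|^2\Big)\le1+\theta w_i\mathrm{EU}(\pi_i)\le\exp\big(\theta w_i\mathrm{EU}(\pi_i)\big).$$
Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta$,
$$\sum_{i=1}^n\Big(U_i-\frac\lambda2\|q_i\|^2\Big)\le\sum_{i=1}^nw_i\mathrm{EU}(\pi_i)+\frac{\ln(1/\delta)}\theta.$$
The policy $\bar\pi$ is a convex combination of the $\pi_i$ and the zero policy, which has utility zero. By concavity, $\sum_iw_i\mathrm{EU}(\pi_i)\le n\mathrm{EU}(\bar\pi)$. Together with (8), this proves (4).

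*Step 3: suboptimality.* Let $x:=\ln(2/\delta)$. By Lemma 9.1(b), the arithmetic–geometric mean inequality and $\|q_\lambda\|\le B/(2\lambda)$, with probability at least $1-\delta/2$,
$$\hat J(\hat q)\ge\hat J(q_\lambda)\ge J(q_\lambda)-\lambda\|q_\lambda\|^2-\frac{\gamma B^2x}{2\lambda n}-\frac{(\gamma+1)B^2x}{6\lambda n}.$$
Also, $J(q_\lambda)-\lambda\|q_\lambda\|^2\ge\mathrm{EU}(q^\star)-2\lambda\|q^\star\|^2$ by Lemma 9.1(a). Combine these with (4) at level $\delta/2$, and use $\frac12+\frac53x\le2t$. The certainty equivalent bound follows from (3). ∎

### 9.4. Proof of Theorem 3

The first lemma controls the linear part of the utility.

**Lemma 9.4.** *Let $v_1,\dots,v_n$ lie in the unit ball of $\mathbb R^p$, and let $G:=\sum_ig_iv_i$ with independent standard normal $g_i$. For $\rho,A\ge0$,*
$$\mathbb E\sup\Big\{G^Th:\ \|h\|\le\rho,\ \sum_i|v_i^Th|\le A\Big\}\le\sqrt{18\rho A\sqrt p}.$$

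*Proof.* We may assume that $\rho,A>0$. Let $\sigma:=\rho/\sqrt p$ and $\psi(y):=\sqrt{\sigma^2+y^2}-\sigma$. This function is convex and satisfies $0\le\psi(y)\le|y|$. Moreover, $\psi''(y)\ge1/(3\sigma)$ when $|y|\le\sigma$, and $\psi(y)\ge\sigma/3$ otherwise. For $\Lambda>0$, put
$$\Psi(h):=\frac\Lambda2\|h\|^2+\frac3{\sigma\Lambda}\sum_i\psi(v_i^Th).$$
The maximizer of $G^Th-\Psi(h)$ is $h_G=(\nabla\Psi)^{-1}(G)$, a smooth Lipschitz function of $G$. With $H:=\nabla^2\Psi(h_G)$, Gaussian integration by parts gives
$$\mathbb E\,G^Th_G=\mathbb E\sum_iv_i^TH^{-1}v_i.$$
Let $I:=\{i:|v_i^Th_G|\le\sigma\}$. Then $\sum_{i\in I}v_iv_i^T\preceq\sigma^2\Lambda H$, so the indices in $I$ contribute at most $\sigma^2\Lambda p=\Lambda\rho^2$. Each other index contributes at most $1/\Lambda\le\frac3{\sigma\Lambda}\psi(v_i^Th_G)$, so together they contribute at most $\Psi(h_G)$. It follows that
$$\mathbb E\sup_h\{G^Th-\Psi(h)\}\le\Lambda\rho^2.$$
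On the set in the statement, $\Psi\le\Lambda\rho^2/2+3A/(\sigma\Lambda)$. The required expectation is thus at most $\frac32\Lambda\rho^2+3A/(\sigma\Lambda)$. Optimize over $\Lambda$. ∎

The second lemma controls the remainder.

**Lemma 9.5.** *Let $\|Z\|\le1$, and let $\Delta_h\ge0$, $h\in\mathbb R^p$, be functions with $|\Delta_h(z)-\Delta_{h'}(z)|\le\gamma|z^T(h-h')|$. Then*
$$\mathbb E\sup_{\|h\|\le\rho}\Big\{\frac14P\Delta_h-P_n\Delta_h\Big\}\le C\rho\kappa\sqrt L.$$

*Proof.* By scaling, take $\gamma=\rho=1$.

*Covering numbers.* Fix $2n$ points $z_i$ in the unit ball, and let $|h|_*:=\max_i|z_i^Th|$. Let $N(\sigma)$ be the number of $|\cdot|_*$-balls of radius $\sigma$ needed to cover the Euclidean unit ball. We follow the Gaussian proof of the dual Sudakov inequality (Ledoux and Talagrand 1991).

Take a maximal set of points $h_j$ in the unit ball whose mutual $|\cdot|_*$-distances exceed $\sigma$. With $Q:=\{h:|h|_*\le\sigma/2\}$, the sets $\theta(h_j+Q)$ are disjoint for every $\theta>0$. Since $Q$ is symmetric, each has standard Gaussian measure at least $e^{-\theta^2/2}$ times that of $\theta Q$.

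By Šidák's inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\theta Q$ has measure at least $(1-e^{-\theta^2\sigma^2/8})^{2n}$. Choosing $\theta^2\sigma^2/8=\ln(e+n\sigma^2)$ gives
$$\ln N(\sigma)\le\frac{4\ln(e+n\sigma^2)}{\sigma^2}+\frac{4n}{e+n\sigma^2}\le\frac{8\ln(e+n\sigma^2)}{\sigma^2}.$$

Let $\sigma_0:=\sqrt{L/p}$, and note that $\ln(e+n\sigma_0^2)\le2L$. For $\sigma<\sigma_0$, a ball of radius $\sigma_0$ is covered by $(3\sigma_0/\sigma)^p$ balls of radius $\sigma$, by volume comparison. Hence $\ln N(\sigma)\le\mathcal H(\sigma)$, where
$$\mathcal H(\sigma):=\begin{cases}16p+p\ln(3\sigma_0/\sigma),&\sigma<\sigma_0,\\ 16\big(L+\ln(\sigma/\sigma_0)\big)/\sigma^2,&\sigma\ge\sigma_0.\end{cases}$$
Direct integration gives $\int_0^\infty\mathcal H\le C\sqrt{pL}$.

*Level sets.* Fix $y>0$, and introduce an independent sample with empirical measure $P_n'$. Pair the two samples and condition on the $n$ unordered pairs. Take a cover of radius $y/2$ for these $2n$ points. If $h'$ is the center assigned to $h$, then on these points
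$$\{\Delta_h>2y\}\subseteq\{\Delta_{h'}>3y/2\}\subseteq\{\Delta_h>y\}.$$
For a fixed set $E$, the quantity $n(P_n'E-2P_nE)$ is a sum of conditionally independent terms. Each term is $0$, or $-1$, or uniform on $\{1,-2\}$. Since $e^{1/3}+e^{-2/3}\le2$, the exponential moment of the sum at $1/3$ is at most one. Jensen's inequality and the maximal inequality over the cover give
$$\mathbb E\sup_{\|h\|\le1}\big\{P(\Delta_h>2y)-2P_n(\Delta_h>y)\big\}\le\frac{3\mathcal H(y/2)}n.$$
Integrating over $y>0$ bounds $\mathbb E\sup_h\{\frac12P\Delta_h-2P_n\Delta_h\}$ by $C\sqrt{pL}/n$. ∎

We now prove the theorem in normalized units. Let $\alpha:=\gamma t/n\le1$ and $b:=\|q_\lambda\|\le1$.

*Step 1: decomposition.* Optimality of $q_\lambda$ provides a measurable supergradient $a(z)\in\partial u(q_\lambda^Tz)\subseteq[0,\gamma]$ such that $W:=a(Z)Z$ has mean $q_\lambda$. Define
$$f_h:=u((q_\lambda+h)^TZ)-u(q_\lambda^TZ),\qquad \Delta_h:=W^Th-f_h\ge0.$$
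The functions $\Delta_h$ satisfy the hypothesis of Lemma 9.5, and
$$\mathcal E(h):=J(q_\lambda)-J(q_\lambda+h)=P\Delta_h+\tfrac12\|h\|^2.$$
For $\rho>0$, let
$$K:=\{h:\mathcal E(h)\le\rho^2/2\},\qquad S:=\sup_{h\in K}(P_n-P)f_h.$$
On $K$ we have $\|h\|\le\rho$, $P\Delta_h\le\rho^2/2$ and $\mathrm{EU}(q_\lambda+h)\ge-\rho^2/2$.

Since $u(q^TZ)\le\|q\|$, every $q$ satisfies $P|u(q^TZ)|\le2\|q\|-\mathrm{EU}(q)$. Applying this to $q_\lambda$ and $q_\lambda+h$ gives $P|f_h|\le4b+2\rho+\rho^2/2$ on $K$. With $A:=4b+2\rho+\rho^2$, we obtain, for $h\in K$,
$$P|W^Th|\le A,\qquad|f_h|\le\gamma\rho,\qquad Pf_h^2\le\gamma\rho A.\tag{9}$$

*Step 2: expectation.* With independent uniform signs $\varepsilon_i$, put
$$\mathcal R:=\mathbb E\sup_{h\in K}\frac1n\sum_i\varepsilon_iW_i^Th,\qquad\hat A:=\sup_{h\in K}P_n|W^Th|.$$
Symmetrization and contraction give $\mathbb E\hat A\le A+2\mathcal R$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. Lemma 9.4, applied conditionally with $v_i=W_i/\gamma$, therefore yields
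$$\mathcal R\le C\,\mathbb E\sqrt{\kappa\rho\hat A}\le C\sqrt{\kappa\rho(A+2\mathcal R)}.$$
Thus $\mathcal R\le C(\sqrt{\kappa\rho A}+\kappa\rho)$. Now write
$$(P_n-P)f_h=(P_n-P)W^Th+\tfrac34P\Delta_h+\big(\tfrac14P\Delta_h-P_n\Delta_h\big).$$
By symmetrization and Lemma 9.5,
$$\mathbb ES\le\tfrac38\rho^2+C\big(\sqrt{\kappa\rho A}+\rho\kappa\sqrt L\big).$$
Symmetrization and contraction applied directly to $f_h$ also give $\mathbb ES\le2\gamma\rho/\sqrt n$.

*Step 3: concentration.* Bousquet's (2002) inequality states that, for a separable class of centered functions bounded by $m$ and with variance at most $v$, the supremum $S$ of the empirical means satisfies
$$S\le\mathbb ES+\sqrt{2t(v+2m\mathbb ES)/n}+mt/(3n)$$
with probability at least $1-e^{-t}$. By (9), this gives $S\le\frac76\mathbb ES+C(\sqrt{\alpha\rho A}+\alpha\rho)$. Hence
$$S\le\frac7{16}\rho^2+C\Big(\sqrt{\alpha\rho A}+\alpha\rho+\min\Big\{\frac{\gamma\rho}{\sqrt n},\ \sqrt{\kappa\rho A}+\rho\kappa\sqrt L\Big\}\Big).\tag{10}$$

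Choose $\rho^2:=C_1\mathcal G(b)$, where $\mathcal G(b):=(b\alpha)^{2/3}+\alpha+\Gamma(b)$. Observe that
$$\frac{x\rho A}{\rho^4}=\frac{4bx}{\rho^3}+\frac{2x}{\rho^2}+\frac x\rho.$$
For $x=\alpha\le1$, this is $O(C_1^{-1/2})$, as is $\alpha/\rho$. If the second entry attains the minimum in $\Gamma(b)$, the same holds for $x=\kappa$ and for $\kappa\sqrt L/\rho$. Otherwise, $\gamma/(\rho\sqrt n)\le C_1^{-1/2}$. For a large enough universal $C_1$, (10) therefore implies $S<\rho^2/2$.

*Step 4: localization.* On this event, $\hat h:=\hat q-q_\lambda$ belongs to $K$. If it did not, some $h$ on the segment $[0,\hat h]$ would have $\mathcal E(h)=\rho^2/2$. Concavity of $\hat J$ would then give the contradiction
$$0\le\hat J(q_\lambda+h)-\hat J(q_\lambda)=(P_n-P)f_h-\rho^2/2<0.$$
Together with Lemma 9.1(b), this shows that, with probability at least $1-2e^{-t}$,
$$\widehat{\mathrm{EU}}(\hat q)-\mathrm{EU}(\hat q)\le Cb\sqrt\alpha+\frac{\rho^2}2,\qquad\mathrm{EU}(\hat q)\ge J(q_\lambda)-\frac{\rho^2}2,\qquad b\le\hat b+\rho.\tag{11}$$

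*Step 5: eliminating $b$.* For $\epsilon>0$ and $x,y\ge0$, we have $(xy)^{2/3}\le\epsilon y^2+x/\sqrt\epsilon$. Hence
$$\mathcal G(b_1+b_2)\le(1+\epsilon^{-1/2})\mathcal G(b_1)+2\epsilon b_2^2.$$
Take $\epsilon=1/(4C_1)$.

The choice $(b_1,b_2)=(\hat b,\rho)$ gives $\rho^2\le C\mathcal G(\hat b)$. Also, $b\sqrt\alpha\le\hat b\sqrt\alpha+\rho^2$ and $(\hat b\alpha)^{2/3}\le\hat b\sqrt\alpha+\alpha$. The first inequality in (11) now proves the out-of-sample bound.

The choice $(b_1,b_2)=(0,b)$ gives $\rho^2\le C\mathcal G(0)+b^2/2$. Since $b\le\|q^\star\|$ and $J(q_\lambda)\ge J(q^\star)$, the second inequality in (11) proves the suboptimality bound. ∎

### 9.5. Proofs of Proposition 1 and Theorem 4(i)

Both proofs use normalized units.

*Proposition 1.* Let $X$ be a constant unit vector. Let $R=-1$ with probability $m:=1/(2\gamma+2)$, and $R=1$ otherwise. Give $u$ slope $\gamma$ on $(-\infty,0)$, slope $1$ on $(0,1/2)$, and slope $1/4$ beyond.

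As a function of the position, expected utility has slope $1/2$ on $(0,1/2)$ and slope $(1-m)/4-\gamma m<0$ beyond. Thus $\sup_\pi\mathrm{EU}(\pi)=1/4$.

Suppose that the empirical frequency of $R=-1$ is at most $(1-\epsilon)m$. The empirical slope on $(0,1/2)$ is then at least $(1+\epsilon)/2$, so the position chosen by $\hat q$ is at least $1/2$. Comparing with the position $1/2$ in (2) gives $\widehat{\mathrm{EU}}(\hat q)\ge(1+\epsilon)/4$.

By the reverse Chernoff bound of Klein and Young (2015), this event has probability at least $e^{-9\epsilon^2mn}$ whenever $\epsilon,m\le1/2$ and $\epsilon^2mn\ge3$. Take $\epsilon^2=\ln(1/\delta)/(10mn)$. Our hypotheses ensure these conditions, the probability exceeds $\delta$, and $\epsilon\ge c\sqrt{\gamma t/n}$. ∎

*Theorem 4(i).* Let $u(y)=\min\{y,\gamma y\}$, and set
$$k:=\Big\lfloor\min\Big\{p-1,\frac n{32},\frac{n^2}{64\gamma^2}\Big\}\Big\rfloor,\qquad N_0:=\Big\lfloor\min\Big\{\frac n2,\Big(\frac n\gamma\Big)^{4/3}k^{1/3}\Big\}\Big\rfloor,$$
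$$m:=\frac{N_0}n,\qquad\eta:=\frac{\gamma}{12n}\sqrt{\frac{N_0}k}.$$
These choices give
$$k\ge1,\qquad16k\le N_0\le(n/\gamma)^2,\qquad\eta\le\tfrac1{12},\qquad2\gamma m\eta\le\tfrac16.$$

Take orthonormal vectors $e_0,\dots,e_k$. Let $Z=e_0$ with probability $1-m$. Let $Z$ take each of the $2k$ *adverse* values $-2\eta e_0\pm e_j/2$, $1\le j\le k$, with probability $m/(2k)$. This is realized by taking $R$ to be an independent uniform sign and $X=RZ$.

Put $b:=1-m-2\gamma m\eta\ge1/3$. Using $u(y)\le y$ at $e_0$ and $u(y)\le\gamma y$ at the adverse values, we get, for all $q$,
$$J(q)\le b\,e_0^Tq-\|q\|^2/2\le b^2/2.$$

Let $N$ count the adverse observations. Let $S_j$ be the number with $+e_j/2$ minus the number with $-e_j/2$, and let $Y:=\sum_j|S_j|$. The binomial variable $N$ has integer mean $N_0\ge16$, which is therefore a median. With Chebyshev's inequality, this gives $\mathbb P(N_0/2\le N\le N_0)\ge1/4$.

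Conditionally on such a value of $N$, we have $\mathbb ES_j^2=N/k$ and $\mathbb ES_j^4\le4(N/k)^2$. Hölder's inequality gives $\mathbb EY\ge\sqrt{kN}/2$, while $\mathbb EY^2\le kN$. By the Paley–Zygmund inequality, $Y\ge\sqrt{kN}/4$ with conditional probability at least $1/16$. So with probability at least $1/64$, both $N\le N_0$ and $Y\ge\sqrt{kN_0}/6$.

On this event, consider $q:=be_0+\eta\sum_j\operatorname{sign}(S_j)e_j$. Its return at every adverse value is at most $-2\eta b+\eta/2<0$. Hence
$$\hat J(q)\ge\frac{b^2}2+\frac{\gamma\eta Y}{2n}-\frac{k\eta^2}2\ge\frac{b^2}2+\frac{\gamma^2N_0}{288n^2}.$$
It follows that
$$\widehat{\mathrm{EU}}(\hat q)-\mathrm{EU}(\hat q)=\hat J(\hat q)-J(\hat q)\ge\frac{\gamma^2N_0}{288n^2}\ge c\min\Big\{\frac{\gamma^2}n,\ \kappa^{2/3},\ \Big(\frac{\gamma^2}n\Big)^{1/3},\ 1\Big\}.$$
The third entry is at least $\min\{\gamma^2/n,1\}$, so it can be dropped. ∎

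### 9.6. Proofs of Theorem 4(ii) and Proposition 2

We may take $\bar r=\xi=D=1$. The general case follows by rescaling $R$, $X$ and $q$, and replacing $u(y)$ with $BD\,u(y/(BD))$. The testing inequalities used below can be found in Tsybakov (2009, Chapter 2).

*The instances.* Fix an integer $1\le k\le\min\{p,\gamma^2/16\}$ and $0<\epsilon\le1/3$. Let $\eta:=k^{-1/2}$. Give $u$ slope $\gamma$ below $-\eta$, slope $\gamma/2$ on $(-\eta,0)$ and slope $1$ on $(0,1)$, and let $u(y)=1+\ln y$ for $y\ge1$. For $\omega\in\{-1,1\}^k$, define $F_\omega$ by
$$(X,R)=\begin{cases}\big(\eta\sum_{j\le k}e_j,\ 1\big)&\text{with probability }1/2,\\ (e_j,\,-1)&\text{with probability }m_j:=(1-\omega_j\epsilon)\eta/\gamma,\quad j\le k,\\ (e_1,\,0)&\text{otherwise.}\end{cases}$$
The last outcome has probability at least $1/6$. The utility is sublinear. There is no linear arbitrage, because every $q$ that is nonzero on the first $k$ coordinates loses with positive probability.

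*Suboptimality.* Since $u(y)\le y$,
$$\mathrm{EU}(q)\le\sum_{j\le k}\varphi_j(q_j),\qquad\varphi_j(y):=\frac{\eta y}2+m_ju(-y),$$
where $q_j$ now denotes the $j$-th coordinate of $q$. Equality holds when every $q_j\in[0,\eta]$.

The slope of $\varphi_j$ is at least $\eta/6$ on $(-\infty,0)$, equals $\omega_j\epsilon\eta/2$ on $(0,\eta)$, and is at most $-\eta/6$ beyond. Thus $q^\star:=\eta\sum_{j:\omega_j=1}e_j$ is optimal, and $\|q^\star\|\le1$.

Given $q$, estimate $\omega_j$ by $1$ if $q_j>\eta/2$ and by $-1$ otherwise. If $d$ of these estimates are wrong, then
$$\mathrm{EU}(q^\star)-\mathrm{EU}(q)\ge\frac{\epsilon\eta}2\sum_{j\le k}|q_j-q_j^\star|\ge\frac{\epsilon d}{4k}.\tag{12}$$

*Information.* Suppose that $\omega$ and $\omega'$ differ in one coordinate. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(F_\omega^n\,\|\,F_{\omega'}^n)\le n\Big(\frac{2\epsilon\eta}\gamma\Big)^2\Big(\frac{3\gamma}{2\eta}+6\Big)\le\frac{12n\epsilon^2}{\gamma\sqrt k}.\tag{13}$$

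*Theorem 4(ii).* Take $k=\min\{p,\lfloor\gamma^2/16\rfloor\}$ and $\epsilon^2=\min\{1/9,\gamma\sqrt k/(24n)\}$. By (13) and Pinsker's inequality, neighboring sample distributions are within $1/2$ in total variation. Assouad's lemma then gives an $\omega$ with $\mathbb Ed\ge k/4$. Since $d\le k$, we get $\mathbb P(d\ge k/8)\ge1/7$. On this event, (12) is at least $\epsilon/32$, which has the claimed order.

*Proposition 2.* Take $k=1$. Then $X=e_1$ almost surely, so every policy coincides with a linear one. Let $\epsilon^2=\min\{1/9,\gamma\ln(1/(4\delta))/(24n)\}$. By the Bretagnolle–Huber inequality and (13), one of the two values of $\omega$ gives
$$\mathbb P(d=1)\ge\tfrac14e^{-12n\epsilon^2/\gamma}\ge\tfrac14\sqrt{4\delta}>\delta.$$
On this event, (12) is at least $\epsilon/4\ge c\min\{1,\sqrt{\gamma t/n}\}$. ∎
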